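# The Error Peak of Online Parallel Sparse Estimation at the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online parallel algorithm of Yang, Zhang, Pesavento and Palomar, which responds to each new measurement with one soft-thresholding step on the current LASSO problem. We ask what happens while the number of measurements passes the signal dimension $K$. For Gaussian data and a regularization gain $\alpha/t$ with fixed $\alpha$, the answer has three parts: i) the squared error has a peak of height of order $K^{1/3}$ and width of order $K^{2/3}$; ii) given the stepsizes, the limiting shape of the peak solves an explicit equation involving two Brownian motions; and iii) the peak is strictly lower than that of the exactly solved LASSO, by a factor that is unbounded as $\alpha\to0$. The analysis covers the algorithm as proposed, including its line search and dynamic reset.

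## I. Introduction

A sparse signal can be estimated from a stream of linear measurements by solving a new LASSO problem whenever a sample arrives. Since this is expensive, online schemes perform only a few inexact updates per sample [1]–[3]. The parallel scheme of [1] performs just one. It is strongly consistent when the dimension $K$ is fixed and the time $t$ tends to infinity. In an experiment in [1], with $K=100$, its error decreases monotonically and soon matches that of the exact LASSO.

The most demanding part of the stream is the interpolation threshold $t\approx K$. There the sample covariance matrix is nearly singular, so the optimization slows down just when its solution is most sensitive to noise. Does one iteration per sample keep up with the LASSO through this stretch, and is falling behind harmful?

Existing results do not settle this question. High-dimensional guarantees for online sparse regression [4], [5] rely on restricted strong convexity, with enough penalization or truncation to exploit it. Exact risk formulas for the LASSO [6], [7] and for minimum-norm interpolators [8], [9] concern fully solved problems at a fixed limiting ratio $t/K$. Slow learning near the threshold was found in [10], [11]. The closest work we know is that of Li and Goldenfeld [12], [13], who obtain critical exponents and dynamic scaling functions by mean-field theory. Their training set is fixed and their penalty is quadratic. In our problem the data set crosses the threshold during the optimization, and the update is nonlinear.

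The relevant scales can be guessed from Zurek's freeze-out argument [14]. The relaxation time at instance $t$ is about $K^2/(t-K)^2$, which exceeds $|t-K|$ when $|t-K|<K^{2/3}$. At the edge of this window the least-squares error is of order $K^{1/3}$. This heuristic is not used in the proofs. Our contributions are the following:

1) We determine the exact asymptotic error curve in the window $t=K+O(K^{2/3})$, in terms of the stepsizes that the line search returns. If the proximal weight is at least 3, the curve is deterministic.

2) We obtain the corresponding curve of the exact LASSO as the root of an algebraic equation.

3) We prove that the online peak is strictly lower. With noise variance $\sigma^2$, its height is of order $\sigma^2K^{1/3}\min\{1,(\sigma/\alpha)^{2/3}\}$, whereas the exact LASSO reaches $\sigma^2(\pi\sigma^2K/(32\alpha^2))^{1/3}$.

Section II states the model. Section III constructs the limiting curve and gives the main theorem, Section IV derives its consequences, and Section V concludes. The longer proofs are in the appendices.

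*Notation:* $\|\cdot\|$ is the Euclidean or operator norm, $\|x\|_M^2=x^TMx$, and $\mathbf 1$ is the all-ones vector. "W.h.p." means with probability tending to 1 as $K\to\infty$. The positive constants $C$ and $\kappa$ do not depend on $K$ and may change between lines. We write $X\prec Y$ for $X\le(\log K)^CY$. Integer parts of time indices are omitted.

## II. System Model and Problem Formulation

One measurement $y^{(t)}=(g^{(t)})^Tx^\star+v^{(t)}$ of $x^\star\in\mathbb R^K$ arrives at each instance $t$. Stack the first $t$ of them as $y_t=A_tx^\star+v_t$, and put
$$
f^{(t)}(x)=\frac{\|y_t-A_tx\|^2}{2t},\qquad L^{(t)}(x)=f^{(t)}(x)+\mu^{(t)}\|x\|_1 .
$$
Let $x^{(t)}_{\rm lasso}$ minimize $L^{(t)}$. Let $G^{(t)}=A_t^TA_t/t$, and let $M^{(t)}$ be the diagonal part of $G^{(t)}$ plus $cI$, where $c$ is the proximal weight. We assume:

- (A1) The variables $g^{(t)}\sim\mathcal N(0,I_K)$ and $v^{(t)}\sim\mathcal N(0,\sigma^2)$ are all independent.
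- (A2) The signal $x^\star$ is deterministic, and $\|x^\star\|$ is bounded as $K\to\infty$.
- (A3) The gain is $\mu^{(t)}=\alpha/t$. The numbers $\alpha>0$, $\sigma>0$ and $c\ge0$ do not depend on $K$.

The algorithm of [1] starts from any deterministic $x^{(1)}$. With the superscript $(t)$ suppressed, it performs three steps at instance $t$.

**Step 1 (Direction).** Set $d=\hat x-x$, where
$$
\hat x=\arg\min_u\ \nabla f(x)^T(u-x)+\tfrac12\|u-x\|_M^2+\mu\|u\|_1 .
$$

**Step 2 (Stepsize).** Set $\tilde x=x+\gamma d$, where
$$
\gamma=\min\Big\{1,\frac{\zeta}{d^TGd}\Big\},\qquad \zeta=-\nabla f(x)^Td-\mu(\|\hat x\|_1-\|x\|_1)\ge0 .
$$
We take $\gamma=1$ if the denominator vanishes.

**Step 3 (Reset).** Set $x^{(t+1)}=\tilde x$ if $L(\tilde x)\le L(0)$, and $x^{(t+1)}=0$ otherwise.

Define
$$
\varepsilon=K^{-1/3},\quad W=K^{2/3},\quad \tau(t)=\frac{t-K}{W},\quad a=\sqrt{\frac2\pi}\,\frac\alpha\sigma,\quad \bar\Phi=(4a)^{-2/3}.
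$$
The quantity to be determined is the rescaled error
$$
e^{(t)}=\frac{\|x^{(t+1)}-x^\star\|^2}{\sigma^2K^{1/3}} .
$$

## III. The Error Profile at the Threshold

Let $\mathcal S$ be the set of measurable *speed functions* $s:\mathbb R\to[s_0,1]$, where $s_0=1/(10(1+c))$. It is compact in the weak-\* topology. For $s\in\mathcal S$, $\tau\in\mathbb R$ and a standard Brownian motion $B$, define a process that runs backward from $\tau$:
$$
X_\theta=\int_\theta^\tau r\,s(r)\,dr+\sqrt2\,B\Big(\int_\theta^\tau s(r)\,dr\Big),\qquad \theta\le\tau .
$$
Let $\theta_\ell=\sup\{\theta\le\tau:X_\theta=\ell\}$ be its first passage time to the level $\ell\ge0$, with $\sup\emptyset=-\infty$. Let $\theta'_\ell$ be defined from an independent copy. For a function $\rho>0$, set
$$
\mathcal T[s,\rho](\tau)=\int_0^\infty \mathbb E\Big[1_{\{\theta_\ell,\theta'_\ell>-\infty\}}\exp\Big(-\int_{\theta_\ell}^\tau\rho s-\int_{\theta'_\ell}^\tau\rho s-\int_0^\ell\max(\theta_b,\theta'_b)\,db\Big)\Big]d\ell . \tag{1}
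$$

**Proposition 1 (Scaling Function).** *For $s\in\mathcal S$, the sequence $\Phi_0\equiv\bar\Phi$, $\Phi_{n+1}=\mathcal T[s,a/\sqrt{\Phi_n}]$ decreases to a continuous solution $\Phi_s$ of*
$$
\Phi=\mathcal T\big[s,\,a/\sqrt\Phi\big]. \tag{2}
$$
*There is a constant $\kappa$, depending only on $c$, such that*
$$
\Phi_s(\tau)\ge\frac{\kappa}{1+|\tau|+a^{2/3}} . \tag{3}
$$
*Moreover, $\sup\{\Phi_s(\tau):s\in\mathcal S,\ |\tau|\le T\}<\bar\Phi$ for every $T$.*

*Proof:* See Appendix A. ∎

The realized speed of the algorithm is $s_K(\tau)=\gamma^{(t)}/(1+c)$, where $t=\lceil K+\tau W\rceil$. When this $t$ is outside $[K/2,2K]$, put $s_K(\tau)=1/(1+c)$. We show in Appendix C that $s_K\in\mathcal S$ w.h.p.

**Theorem 2 (Critical Error Profile).** *Suppose that (A1)–(A3) hold.*

*(a) For every $T>0$,*
$$
\max_{t:\,|\tau(t)|\le T}\big|e^{(t)}-\Phi_{s_K}(\tau(t))\big|\to0\quad\text{in probability.}
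$$

*(b) W.h.p., simultaneously for all $t\ge K/2$,*
$$
e^{(t)}\le\frac{C}{1+|\tau(t)|}+CK^{-1/21},
$$
*where $C$ depends only on $c$ and on upper bounds for $\alpha/\sigma$ and $\|x^\star\|/\sigma$.*

*Proof:* See Appendix C. ∎

We make three comments on the theorem.

i) The signal and the initial point do not appear in (2). In particular, sparsity of $x^\star$ does not remove the peak.

ii) The function $\rho$ in (1) is a ridge parameter. The large part of the error lies in a random subspace of dimension $o(K)$, on which the $\ell_1$-norm is almost a multiple of the Euclidean norm. The penalty therefore acts as the self-consistent ridge $a/\sqrt\Phi$.

iii) For fixed $\alpha$ and large $K$, the error of the algorithm started at $0$ is far from monotone. This does not contradict the experiment in [1], whose choice $\alpha=\sqrt K$ grows with the dimension.

## IV. Special Case and Consequences

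### A. A special case: $c\ge3$

In the window, $\lambda_{\max}(G^{(t)})\to4$ and $\|M^{(t)}-(1+c)I\|\to0$. If $c\ge3$, inequality (11) below gives $\gamma^{(t)}\to1$ uniformly there. The proof of Theorem 2(a) uses only that $s_K$ matches the accumulated stepsizes on bounded intervals, up to $o(1)$. The theorem therefore holds with the constant speed $s=1/(1+c)$ in place of $s_K$.

The limit is then deterministic, and part (b) gives $\sup_{t\ge K/2}e^{(t)}\to\max_\tau\Phi_s(\tau)$ in probability. In this case $X$ is a Brownian motion with the parabolic drift $s(\tau^2-\theta^2)/2$, the process studied in [15].

### B. Comparison with the exact recursive LASSO

**Proposition 3.** *Suppose that (A1)–(A3) hold. For fixed $\tau$ and $t=K+\tau W$,*
$$
\frac{\|x^{(t)}_{\rm lasso}-x^\star\|^2}{\sigma^2K^{1/3}}\to\Psi(\tau)\quad\text{in probability,}
$$
*where $\Psi(\tau)$ is the positive root of $\tau^2\Psi^2+4a\Psi^{3/2}=1$. In particular, $\Psi(0)=\bar\Phi$.*

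*Proof:* See Appendix D. ∎

**Corollary 4 (Height of the Peak).** *Let $P_K=\sup_{t\ge K/2}e^{(t)}$. There are constants $\kappa,C$ independent of $\alpha$, and a constant $\delta(\alpha)>0$, such that w.h.p.*
$$
\kappa\min\{1,a^{-2/3}\}\le P_K\le C\min\{1,a^{-2/3}\},\qquad P_K\le\bar\Phi-\delta(\alpha).
$$

*Proof:* The lower bound follows from (3) and Theorem 2(a) at $\tau=0$. For the last inequality, use Theorem 2(b) to choose $T$ so that $e^{(t)}\le\bar\Phi/2$ when $|\tau(t)|>T$. On $[-T,T]$, apply Theorem 2(a) and Proposition 1. This also gives the upper bound for $a\ge1$. For $a\le1$, use Theorem 2(b). ∎

As $\alpha$ decreases, the peak of the exact LASSO thus grows like $\alpha^{-2/3}$, while the online peak saturates.

## V. Concluding Remarks

One parallel iteration per sample does not keep up with the LASSO at the interpolation threshold, and the lag lowers the worst error. Equation (2) describes the effect exactly.

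Two limitations remain. For $c<3$, the profile is expressed through the realized stepsizes. These are observable, but we have not proved that their local averages converge; Corollary 4 does not need this. Also, the results assume isotropic Gaussian data and a fixed $\alpha$.

## Appendix A: Proof of Proposition 1

Given $\tau_1<\dots<\tau_J$, $\eta_j>0$ and $\rho_j\ge0$, define $J\times J$ matrices by
$$
\Theta=\operatorname{diag}(\tau_j),\qquad (\mathcal Db)_j=\frac{b_j-b_{j-1}}{\eta_j}+\rho_jb_j\quad(b_0=0).
$$
Let $\Lambda$ be lower triangular with positive diagonal, and let $\Lambda$ and $\Sigma$ solve
$$
(\Lambda+\Theta)\Lambda=\mathcal D,\qquad (\Lambda\Sigma+\Sigma\Lambda^T)_{ij}+\max(\tau_i,\tau_j)\Sigma_{ij}=1 . \tag{4}
$$
The diagonal of the first equation determines $\Lambda_{jj}$ and gives $\Lambda_{jj}+\tau_j>0$. Both equations then have unique solutions by successive substitution.

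Put $\rho_*=a/\sqrt{\bar\Phi}$, so that $2\sqrt{\rho_*}=1/\bar\Phi$. For $s\in\mathcal S$ and a locally bounded measurable $\rho\ge\rho_*$, we use the grid
$$
\tau_j=-T'+jh,\qquad \eta_j=\int_{\tau_{j-1}}^{\tau_j}s,\qquad \rho_j=\frac1{\eta_j}\int_{\tau_{j-1}}^{\tau_j}\rho s , \tag{5}
$$
ending at $\tau_J=T$. Here $T$, $T'>T+1$ and $1/h$ are positive integers.

**Lemma 5.** *With the choice (5), $0<\Sigma_{jj}\le\bar\Phi$, and $\Sigma_{jj}\le1/|\tau_j|$ if $\tau_j<0$. The same upper bounds hold for $\mathcal T[s,\rho]$.*

*Let $s$ range over $\mathcal S$, and let $\rho\ge\rho_*$ range over a family that is uniformly bounded on compact sets. Then the functions $\mathcal T[s,\rho]$ are equicontinuous on $[-T,T]$, and*
$$
\limsup_{h\to0}\ \sup_{s,\rho}\ \max_{|\tau_j|\le T}\big|\Sigma_{jj}-\mathcal T[s,\rho](\tau_j)\big|\le1/T' .
$$
*For fixed $\rho$, the map $(s,\tau)\mapsto\mathcal T[s,\rho](\tau)$ is continuous.*

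*Proof:* We read (4) as a Wiener–Hopf factorization, as in [16]. The Markov chain with generator $-\mathcal D$ jumps from $j$ to $j-1$ at rate $1/\eta_j$. It is killed at rate $\rho_j$ and upon reaching $0$. Let $X$ start at $0$ and have variance rate $2$ and drift $\tau_j$ while the chain is in state $j$.

For any vector $b$, the function $F(j,x)=(e^{-(\ell-x)\Lambda}b)_j$ is bounded on $x\le\ell$. By (4), it satisfies $F_{xx}+\Theta F_x-\mathcal DF=0$. Optional stopping and the strong Markov property show that the state at the first passage of $X$ to level $\ell$ is a killed Markov chain in $\ell$, with generator $-\Lambda$.

Started from $j$, the drift never exceeds $\tau_j$, and the killing rate is at least $\rho_*$. The probability of reaching level $\ell$ is thus at most $e^{-\ell\lambda(\tau_j)}$, where
$$
\lambda(\tau)=\tfrac12\big(\sqrt{\tau^2+4\rho_*}-\tau\big).
$$
Differentiating at $\ell=0$ gives $(\Lambda\mathbf 1)_j\ge\lambda(\tau_j)$.

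Write the second equation in (4) as $\mathcal L\Sigma=\mathbf 1$, where $\mathcal L$ acts on functions of pairs $(i,j)$. Its off-diagonal entries are nonpositive. For $i\le j$, its row sum is at least
$$
\lambda(\tau_i)+\lambda(\tau_j)+\tau_j\ge\max\{2\sqrt{\rho_*},-\tau_i\}. \tag{6}
$$
Hence $\Sigma=\int_0^\infty e^{-\ell\mathcal L}\mathbf 1\,d\ell$ is the mean lifetime of a chain on pairs. Its coordinates only decrease, and its killing rate obeys (6). This proves the bounds on $\Sigma$, and also $e^{-\ell\mathcal L}\mathbf 1\le e^{-\ell/\bar\Phi}$. By triangularity, extending the grid to the left of $-T'$ only adds the lifetime remaining after a coordinate reaches $-T'$ or less. By (6), this adds at most $1/T'$.

By the Feynman–Kac formula, $(e^{-\ell\mathcal L}\mathbf 1)_{jj}$ is the expectation in (1), with the deterministic motion of $\theta$ replaced by the chain. Let $\mathcal T_{T'}$ denote (1) with $-\infty$ replaced by $-T'$.

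Take any sequence of data $(s,\rho,\tau_j)$ with $h\to0$. Pass to a subsequence along which $\tau_j$ converges and both $s$ and $\rho s$ converge weak-\* on $[-T',T]$. Represent killing at rate $\rho_i$ by an exponential weight. The holding times are $\eta_iE_i$ with independent unit exponentials $E_i$, and $\sum_i\eta_i^2=O(h)$. By Kolmogorov's inequality, the position of the chain, its exit time, the accumulated drift and the accumulated killing converge uniformly in probability to their deterministic counterparts.

For a fixed level, the limiting path almost surely exceeds that level immediately after hitting it, and does not first hit it at $\theta=-T'$. So the passage times converge for almost every level. The weight in (1) is at most $e^{T'\ell}$, so the expectations converge for each $\ell$. They are dominated by $e^{-\ell/\bar\Phi}$. Hence $\Sigma_{jj}$ converges to $\mathcal T_{T'}$ of the limiting data.

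The same argument without random holding times gives the same limit for $\mathcal T_{T'}$ along the sequence. This proves uniform approximation, equicontinuity and joint continuity for $\mathcal T_{T'}$. Finally, the bound on extending the grid and monotone convergence give $0\le\mathcal T-\mathcal T_{T'}\le1/T'$. ∎

*Proof of Proposition 1:* The map $\Phi\mapsto\mathcal T[s,a/\sqrt\Phi]$ preserves order, and $\Phi_1\le\Phi_0$ by Lemma 5. We show that it also preserves (3) if $\kappa\le4^{-2/3}$ is small.

Put $m=1+|\tau|+a^{2/3}$ and $\ell_0=\kappa^{1/4}/m$. While $\int_\theta^\tau s\le\ell_0^2$, we have $\theta\ge\tau-1/s_0$. On this stretch, (3) gives $a/\sqrt\Phi\le Cm^2/\sqrt\kappa=C/\ell_0^2$, and the accumulated drift has absolute value at most $C\ell_0$. Here $C$ depends only on $s_0$.

With probability bounded below, both copies therefore reach $\ell_0$ within this stretch. On that event the exponent in (1) is at least $-C$ for all $\ell\le\ell_0$. Thus $\mathcal T\ge\kappa_1\kappa^{1/4}/m$ with $\kappa_1=\kappa_1(s_0)>0$, and this exceeds $\kappa/m$ for small $\kappa$. Dominated convergence now gives (2), and Lemma 5 gives continuity.

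By Lemma 5, $\Phi_s\le\Phi^\circ$, where $\Phi^\circ(\tau)=\min\{\bar\Phi,1/|\tau|\}$ for $\tau<0$ and $\Phi^\circ=\bar\Phi$ otherwise. The function $\rho^\circ=a/\sqrt{\Phi^\circ}$ exceeds $\rho_*$ on a half-line, which contains $\theta_\ell$ with positive probability. Hence
$$
\Phi_s\le\mathcal T[s,\rho^\circ]<\mathcal T[s,\rho_*]\le\bar\Phi .
$$
The last claim follows because $\mathcal T[s,\rho^\circ](\tau)$ is continuous on the compact set $\mathcal S\times[-T,T]$. ∎

## Appendix B: Ridge Steps on Nested Data Sets

The algorithm is equivariant under a common scaling of $x^{(1)}$, $x^\star$, the noise and $\alpha$. From now on we take $\sigma=1$. Put $Z_t=\sqrt\varepsilon A_t$ and $w_t=\varepsilon v_t$.

Fix deterministic data $(\tau_j,\eta_j,\rho_j)_{j\le J}$ as in (4), and let $n_j=K+\tau_jW$. Starting from $U_0=0$, define
$$
U_j=\arg\min_u\ \tfrac12\|w_{n_j}-Z_{n_j}u\|^2+\tfrac{\rho_j}2\|u\|^2+\tfrac1{2\eta_j}\|u-U_{j-1}\|^2 , \tag{7}
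$$
and let $q_j=w_{n_j}-Z_{n_j}U_j$.

**Lemma 6.** *As $K\to\infty$, $U_i^TU_j\to\Sigma_{ij}$ in probability, and $\mathbb E\|q_j\|^2=O(1)$.*

*Proof:* Write $Z=Z_{n_J}$ and $w=w_{n_J}$. Let $P_j$ project onto the first $n_j$ coordinates, and pad $q_j$ with zeros. Then (7) is the case $\xi_j=0$, $\xi'_j=w$ of the system
$$
(\mathcal DU)_j=Z^Tq_j+\xi_j,\qquad q_j=P_j(\xi'_j-ZU_j). \tag{8}
$$
Its response matrices are
$$
\frac{\partial U_i}{\partial\xi_j}=H_{ij},\quad \frac{\partial U_i}{\partial\xi'_j}=H_{ij}Z^TP_j,\quad \frac{\partial q_i}{\partial\xi_j}=-Y_{ij},\quad \frac{\partial q_i}{\partial\xi'_j}=Q_{ij}.
$$
They vanish for $i<j$. Otherwise,
$$
H_{jj}=(\mathcal D_{jj}I+Z^TP_jZ)^{-1},\qquad H_{ij}=\eta_i^{-1}H_{ii}H_{i-1,j}\quad(i>j),
$$
$$
Y_{ij}=P_iZH_{ij},\qquad Q_{ij}=\delta_{ij}P_j-Y_{ij}Z^TP_j .
$$
All four responses have operator norm $O(1)$, uniformly in $Z$. A variation $\dot Z$ acts like the inputs $\xi_m=\dot Z^Tq_m$ and $\xi'_m=-\dot ZU_m$. For fixed inputs in (8), it follows that
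$$
\sum_l\frac{\partial(q_i)_l}{\partial Z_{lk}}=-\sum_m\Big[(\operatorname{tr}Q_{im})(U_m)_k+(Y_{im}^Tq_m)_k\Big]. \tag{9}
$$

**Part 1) Traces.** Let $R_{ij}=\varepsilon^2\operatorname{tr}H_{ij}$ and $S_{ij}=\varepsilon^2\operatorname{tr}Q_{ij}$. We have $H_{ij}Z^TP_jZ=\delta_{ij}I-\sum_mH_{im}\mathcal D_{mj}$, and $P_jP_i=P_j$ for $i\ge j$. These give the exact identity
$$
S=\Theta_K+R\mathcal D,\qquad \Theta_K=\operatorname{diag}(\tau(n_j))\to\Theta .
$$
The variation of $\operatorname{tr}H_{ij}$ is at most $C\sqrt K\|\dot Z\|_F$. So $R$ is $O(\varepsilon)$-Lipschitz in $A_{n_J}$, and Gaussian concentration gives $R-\mathbb ER=O(\varepsilon)$ in every $L^p$.

Apply Gaussian integration by parts to
$$
\operatorname{tr}(Z^TY_{ij})=K\delta_{ij}-\varepsilon^{-2}(\mathcal DR)_{ij}.
$$
The required derivatives come from (9), with $\xi_j$ the $k$-th unit vector and all other inputs zero. They give $\mathbb E\operatorname{tr}(Z^TY_{ij})=K\,\mathbb E(SR)_{ij}+O(\varepsilon K)$. With $\bar R=\mathbb ER$, we obtain
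$$
(\Theta_K+\bar R\mathcal D+\varepsilon\mathcal D)\bar R=I+O(\varepsilon).
$$
The diagonal equations force each $\bar R_{jj}\ge0$ to have a finite positive limit. Also $|R_{ij}|\le CR_{jj}$. Every limit point of $\bar R\mathcal D$ solves the first equation in (4). Therefore $S\to S_\infty:=\Lambda+\Theta$ in every $L^p$.

**Part 2) Moments.** Given $Z$, the vectors $U_i$ and $q_i$ are centered Gaussian. We have $\|H_{jj}Z^TP_j\|_F^2\le\operatorname{tr}H_{jj}$ and $\|Q_{jj}\|_F^2\le\operatorname{tr}Q_{jj}$. So their conditional mean square norms are at most $C\sum_j(R_{jj}+S_{jj})$, and all moments of their norms are bounded.

The Gaussian Poincaré inequality now gives $\operatorname{Var}(U_i^TU_j)=O(\varepsilon)$. Also $\mathbb E\,q_i^Tw=\mathbb E(S\mathbf 1)_i$.

**Part 3) Correlations.** We use the second-order Stein identity [17]. For standard Gaussian $g$ and smooth $F$ with $F$ and $\nabla F$ square integrable,
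$$
\mathbb E(g^TF-\operatorname{div}F)^2=\mathbb E\|F\|^2+\mathbb E\operatorname{tr}\big((\nabla F)^2\big).
$$
Take $F=\sum_ib_iq_i$ with fixed coefficients $b_i$. Let $g$ be the $k$-th column of $A_{n_J}$, and average over $k$. The three ingredients are as follows.

- The terms $g^TF/\sqrt K$ form the vector $\varepsilon\sum_ib_i(\mathcal DU)_i$, which tends to $0$ in $L^2$.
- By (9), the terms $\operatorname{div}F/\sqrt K$ form the vector $-\sum_{i,m}b_iS_{im}U_m$, up to $O(\varepsilon^2)$ in $L^2$.
- The derivative of $F$ with respect to the whole matrix has rank at most $n_J$ and operator norm at most $C\sqrt\varepsilon\sum_m(\|U_m\|+\|q_m\|)$. The averaged trace term is therefore $O(\varepsilon)$.

Consequently, along any subsequence on which $(\mathbb E\,U_i^TU_j)\to\Gamma$, we have $(\mathbb E\,q_i^Tq_j)\to S_\infty\Gamma S_\infty^T$.

For $i\le j$, (8) gives $(\mathcal DU)_i^TU_j=q_i^T(w-q_j)$. Take expectations and use $\mathcal D=S_\infty\Lambda$:
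$$
\big[S_\infty(\Lambda\Gamma+\Gamma S_\infty^T-\mathbf 1\mathbf 1^T)\big]_{ij}=0,\qquad i\le j. \tag{10}
$$
Since $S_\infty$ is lower triangular and invertible, the inner matrix vanishes for $i\le j$. By symmetry of $\Gamma$, this is the second equation in (4). Hence $\Gamma=\Sigma$. ∎

## Appendix C: Proof of Theorem 2

The proof has four parts. We derive a distance inequality, use it to prove (b), rescale it in the window, and finally compare the algorithm with (7).

Let $t_0=K/\log^2K$ and $z_t=A_t^\dagger y_t$, where $\dagger$ denotes the pseudoinverse. The following facts hold simultaneously w.h.p.

- (F1) For $t\ge t_0$, $t/2\le\|y_t\|^2\le Ct$ and $\|v_t\|^2\le2t$. The $\min(t,K)$ singular values of $A_t$ lie between $|\sqrt t-\sqrt K|-\log t$ and $\sqrt t+\sqrt K+\log t$.
- (F2) For $t,t'\in[t_0,3K]$, $\|M^{(t)}-(1+c)I\|\prec K^{-1/2}$. If $|t-t'|\le\sqrt K$, then $\|M^{(t)}-M^{(t')}\|\prec K^{-3/4}$.
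- (F3) For $t\le3K$, the innovation $\iota_t=y^{(t)}-(g^{(t)})^Tx^{(t)}$ satisfies $\iota_t^2\prec1+\|x^{(t)}\|^2$.
- (F4) For $t\in\{t_0,K/4\}$ and all $x$, $\sqrt t\|x\|\le C\|A_tx\|+C\sqrt{\log(eK/t)}\,\|x\|_1$.
- (F5) For $t\in[K/2,3K]$ with $|t-K|\ge W$, $\|z_t\|^2\le CK/|t-K|$. If also $t>K$, then $\|y_t-A_tz_t\|^2=t-K+O(\sqrt K\log K)$.

The singular value bounds are in [18]. Fact (F4) follows from the restricted isometry property of order $\kappa t/\log(eK/t)$ [19], by splitting $x$ into blocks of decreasing magnitude. The rest follows from Gaussian and chi-square tails and union bounds. For (F3), note that $x^{(t)}$ is independent of the $t$-th sample. For (F5), note that $\|A_t^\dagger v_t\|^2$ is distributed as a ratio of independent chi-square variables with $\min(t,K)$ and $|t-K|+1$ degrees of freedom.

**Part 1) A distance inequality.** Put $\Delta=\gamma d$. The vector $\xi=-\nabla f(x)-Md$ is a subgradient of $\mu\|\cdot\|_1$ at $\hat x$. Hence
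$$
\zeta=\|d\|_M^2+\beta,\qquad \beta=\mu\|x\|_1-\xi^Tx .
$$
Coordinate $k$ contributes to $\beta$ only if $x_k\hat x_k\le0$, and then $|x_k|\le|d_k|$. So $0\le\beta\le2\mu\|d\|_1$. Step 2 and convexity of the $\ell_1$-norm give
$$
\gamma\ge\min\Big\{1,\frac{\lambda_{\min}(M)}{\lambda_{\max}(G)}\Big\},\qquad L(x)-L(\tilde x)\ge\frac{\gamma\zeta}2\ge\frac{\|\Delta\|_M^2}{2\gamma}. \tag{11}
$$
By (F1) and (F2), $\gamma^{(t)}\ge1/10$ on $[K/4,3K]$. In particular, $s_K\in\mathcal S$.

For any $z$,
$$
d^TM(x-z)=(\nabla f(x)+\xi)^T(z-x)\le L(z)-L(x)-\tfrac12\|x-z\|_G^2+\beta .
$$
Expanding the square and using (11), we get
$$
\|\tilde x-z\|_M^2-\|x-z\|_M^2\le2\gamma\big(L(z)-L(\tilde x)\big)-\gamma\|x-z\|_G^2+4\mu\|\Delta\|_1 . \tag{12}
$$

Step 3 ensures $L^{(t)}(x^{(t+1)})\le L^{(t)}(0)\le C$ for $t\ge t_0$. Thus $\|A_tx^{(t+1)}\|\le C\sqrt t$ and $\|x^{(t+1)}\|_1\le Ct/\alpha$. By (F4),
$$
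\|x^{(t_0+1)}\|=o(\sqrt K),\qquad \|x^{(t+1)}\|_1\ge\sqrt K\big(\kappa\|x^{(t+1)}\|-C\big)\quad(t\ge K/4). \tag{13}
$$

Define
$$
D_t=\|x^{(t)}-z\|,\qquad \psi_t=\gamma^{(t)}\Big[2L^{(t)}(z)-2L^{(t)}(x^{(t+1)})-\|x^{(t)}-z\|_{G^{(t)}}^2\Big].
$$
Suppose that no reset occurs in $[p,p')\subset(t_0,3K]$. Suppose also that $r\ge K^{1/7}$ bounds $\|z\|$ and all $\|x^{(t)}\|$ with $p\le t\le p'$. We claim that
$$
(1+c)(D_{p'}^2-D_p^2)\le\sum_{p\le t<p'}\psi_t+K^{-1/8}r^2 . \tag{14}
$$

Indeed, $tL^{(t)}(x^{(t)})=(t-1)L^{(t-1)}(x^{(t)})+\iota_t^2/2$. Summing (11) with weights $t$ and using (F3) gives $\sum\|\Delta^{(t)}\|^2\prec r^2$. Hence $\sum\|\Delta^{(t)}\|\prec\sqrt K\,r$, and the last terms of (12) have sum $\prec r$.

Now sum (12), freezing the metric on blocks of length $\sqrt K$. By (F2), freezing costs $\prec K^{-3/4}r\sum\|\Delta^{(t)}\|$. Each of the $O(\sqrt K)$ changes of metric costs $\prec K^{-3/4}r^2$. Passing to $(1+c)I$ at the two ends costs $\prec K^{-1/2}r^2$. This proves (14). The argument is pathwise, so $z$ may depend on future samples.

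**Part 2) Proof of (b).** Let $B\ge\max\{\|z\|,K^{1/7}\}$, and consider an interval starting at $p$. A reset at instance $t$ gives $D_{t+1}\le B$. Inequality (14) has two consequences.

*Growth.* We have $\max_tD_t^2\le C(D_p^2+B^2+\sum_t\max(\psi_t,0))$. To see this, apply (14) up to the maximizing time, starting from $p$ or from just after the last preceding reset.

*Confinement.* Suppose that $\psi_t\le1$ throughout, and that $\psi_t\le-\nu\min(D_t,D_{t+1})$ whenever this minimum exceeds $B$, where $\nu>0$. Then
$$
D_t\le1.2\max(D_p,B)\ \text{ throughout},\qquad D_t\le1.2B\ \text{ if }\ t-p\ge C\Big(\frac{D_p}\nu+\log(2+D_p)\Big). \tag{15}
$$
For the first claim, put $b=\max(D_p,B)$ and suppose that $D$ first exceeds $1.2b$ at $p'$. Apply (14) from the last earlier time at which $D\le b$. It gives $D_{p'}^2-b^2\le1+4K^{-1/8}D_{p'}^2$, which is false for large $K$. For the second claim, (14) shows that $D$ cannot stay above $\max(D_p/2,B)$ for more than $CD_p/\nu+1$ steps. Repeat this halving until $D\le B$, and then use the first claim.

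We apply these consequences in four time ranges.

*Before the window.* Fix $n\in[K/2,K-W]$. Take $z=z_n$ and $B=C\max\{\sqrt{K/(K-n)},K^{1/7}\}$ with $C$ large. Since $z$ interpolates the first $n$ samples, $L^{(t)}(z)\le\alpha\sqrt K\|z\|/t\prec K^{-1/3}$ for $t_0<t\le n$. Growth and (13) give $D_{K/4}=o(\sqrt K)$.

On $[K/4,n]$, the second part of (13) gives the confinement hypothesis with $\nu=\kappa\alpha/\sqrt K$. The waiting time in (15) is $o(K)$. Hence $D_{n+1}\le1.2B$, as required.

*In the window.* For a fixed integer $j_0\ge2$, take $z=z_{K+j_0W}$ on $(K-W,K+j_0W]$. By (F5), $L^{(t)}(z)\le C\varepsilon$. Growth gives $\|x^{(t)}\|\le CK^{1/6}$.

*After the window.* On $[K+jW,K+(j+1)W]$, with $j_0\le j\le K/W$, take $z=z_{K+(j+1)W}$ and $B_j=C_0\max\{K^{1/6}/\sqrt j,K^{1/7}\}$. By (F5) and (F1),
$$
L^{(t)}(z)-\min f^{(t)}\le C\varepsilon,\qquad G^{(t)}\succeq\kappa j^2\varepsilon^2I .
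$$
For large $C_0$, confinement therefore holds with $\nu=\kappa j^2\varepsilon^2B_j$.

If $\|x^{(t)}\|\le3B_j$ at the left endpoint, the waiting time in (15) is at most $CW/j^2+o(W)$, with $C$ independent of $C_0$. Choose $j_0$ to make this less than $W$. Then $\|x^{(t)}\|\le6B_j$ on the interval, and $\|x^{(t)}\|\le2.2B_j\le3B_{j+1}$ at its right endpoint. A large enough $C_0$ starts the induction at $j_0$.

*For $t\ge2K$.* The bound $\|A_tx^{(t+1)}\|\le C\sqrt t$ and (F1) give $\|x^{(t+1)}\|\le C$. This completes the proof of (b).

**Part 3) Rescaling.** Fix an integer $T\ge1$. Constants may now depend on $T$ and $\alpha$. Put $n_-=K-(T+1)W$ and $\bar z=z_{K+(T+1)W}$. For $-T-2\le\tau(t)\le T$, the iterates and $\bar z$ have norm $O(K^{1/6})$, and $L^{(t)}(\bar z)=O(\varepsilon)$.

*No reset occurs in $[n_-,K+TW]$.* If $L^{(t)}(\tilde x^{(t)})>1/8$, then (12) with $z=\bar z$ gives $\|\Delta^{(t)}\|\ge\kappa K^{-1/6}$. By (11), the step lowers the loss by at least $\kappa K^{-1/3}$. By (F3), the arrival of a sample raises it by only $\prec K^{-2/3}$. Hence
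$$
L^{(t)}(\tilde x^{(t)})\le\max\big\{1/8,\ L^{(t-1)}(x^{(t)})-\kappa K^{-1/3}\big\}.
$$
Start at $\tau(t)=-T-2$. After $O(K^{1/3})$ steps, $L^{(t)}(\tilde x^{(t)})$ stays at most $1/8$, which is less than $L^{(t)}(0)$.

*The penalty becomes Euclidean.* Define
$$
u_t=\sqrt\varepsilon\,(x^{(t+1)}-x^\star),\qquad \varphi_t(u)=\tfrac12\|w_t-Z_tu\|^2+a\|u\| .
$$
The function $\varphi_t$ increases with $t$. Call $u$ *regular* if $\|u\|\le C$ and $\|w_{n_-}-Z_{n_-}u\|\le C\varepsilon^{-1/2}$. For $n_-\le t\le K+TW$, the vector $u_t$ is regular. So is $\bar u=\sqrt\varepsilon(\bar z-x^\star)$, and $\varphi_t(\bar u)\le C$.

A regular vector satisfies $\|A_{n_-}u\|\le C\sqrt{\varepsilon K}$. It is therefore within $C\varepsilon^{1/4}$ of the span of the right singular vectors of $A_{n_-}$ with singular value at most $\varepsilon^{1/4}\sqrt K$, the kernel included. By the Marchenko–Pastur law, this span has dimension $o(K)$ in probability. Given its dimension, it is uniformly distributed.

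Dvoretzky's theorem for $\ell_1^K$ [20] states that on a uniformly random subspace of dimension $o(K)$, w.h.p. $\|u\|_1=(1+o(1))\sqrt{2K/\pi}\,\|u\|$ uniformly in $u$. Thus, uniformly over regular $u$,
$$
\varepsilon^2t\,L^{(t)}(x^\star+u/\sqrt\varepsilon)=\varphi_t(u)+o(1). \tag{16}
$$
Put $\omega_t=\gamma^{(t)}/((1+c)\varepsilon t)$, which is of order $1/W$. For regular $z$ and $n_-\le p<p'\le K+TW$, inequality (14) becomes
$$
\|u_{p'}-z\|^2-\|u_p-z\|^2\le2\sum_{p<t\le p'}\omega_t\big(\varphi_t(z)-\varphi_t(u_t)\big)+o(1). \tag{17}
$$

*New samples can be fitted by a small correction.* Let $h$ be small and fixed, and let $n_-\le p\le p'\le\min\{p+3hW,K+TW\}$. Let $u$ depend only on the first $p$ samples, with $\|u\|\le C$. We claim that, except with probability exponentially small in $hW$, there is a vector $\delta$ with
$$
\|\delta\|\le Ch^{3/4},\qquad \|w_{p'}-Z_{p'}(u+\delta)\|\le\|w_p-Z_pu\|+Ch^{1/4}. \tag{18}
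$$
In particular,
$$
\varphi_{p'}(u+\delta)\le\varphi_p(u)+Ch^{1/4}(1+\varphi_p(u)). \tag{19}
$$

To prove this, we use Szarek's bound [21]: for $k\le n/2$, the $k$-th smallest singular value of an $n\times n$ standard Gaussian matrix is at most $Ck/\sqrt n$, except with probability $Ce^{-\kappa k^2}$. Embed $A_p$ in such a matrix with $n=K+TW$, and take $k=W(h^{-1/2}+T)$. Intersecting the resulting subspace with $\mathbb R^K$ loses at most $TW$ dimensions. By the min–max principle, $Z_p$ has norm at most $Ch^{-1/2}$ on the span $E$ of its $W/\sqrt h$ lowest right singular vectors.

The new rows are independent of $E$ and $u$. The residual of $u$ on them has norm at most $C\sqrt{\varepsilon hW}$. Their restriction to $E$ has full row rank and smallest singular value at least $\frac12\sqrt{\varepsilon W/\sqrt h}$. So some $\delta\in E$ with $\|\delta\|\le Ch^{3/4}$ cancels this residual exactly, and $\|Z_p\delta\|\le Ch^{1/4}$. This proves (18). A union bound covers the polynomially many applications below.

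**Part 4) Proof of (a).** We compare (17) with the implicit scheme (7) through variational inequalities, in the spirit of [22]. The correction (18) handles the change of the loss over time.

Use the grid (5). Choose a finite subset of $\mathcal S$ that approximates every $s\in\mathcal S$ to within $h^3$ in each $\eta_j$, and to within $h$ in each $\Phi_s(\tau_j)$. For each member, form (7) with $\rho=a/\sqrt{\Phi_s}$. Lemma 6 and (18) apply to all members simultaneously. We may therefore select the member $s$ that approximates $s_K$.

Call $(n_{j-1},n_j]$ block $j$. We use only blocks in the rescaled interval $[-T-1,T]$, and the constants below do not depend on $T'$ or $h$. By Lemmas 5 and 6 and by (3), the vectors $U_j$ are regular and $\rho_j\le C$. Also
$$
s_0h\le\eta_j\le h,\qquad \sum_{t\in\text{block }j}\omega_t=\eta_j+O(h^3).
$$

*Oscillation of the algorithm.* Let $m_j=\sum_{t\in\text{block }j}\omega_t\varphi_t(u_t)$. Taking $z=\bar u$ in (17) gives $\sum_jm_j\le C$.

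Some $p$ in block $j-1$ has $h\varphi_p(u_p)\le Cm_{j-1}$. Correct $u_p$ up to time $n_j$ by (18), and use $z=u_p+\delta$ in (17). This shows that
$$
o_j:=\max_{t\in\text{block }j}\|u_t-u_{n_{j-1}}\|
$$
satisfies $o_j^2\le C(h+m_{j-1})$. Summing over the blocks in $[-T,T]$,
$$
\sum_jo_j^2\le C . \tag{20}
$$

*Increments of the implicit scheme.* Let $d_j=\|U_j-U_{j-1}\|$ and $b_j=\|q_j\|^2/2$. Comparing $U_j$ with $\bar u$ in the strongly convex problem (7) gives
$$
\|U_j-\bar u\|^2-\|U_{j-1}-\bar u\|^2\le2\eta_j(C-b_j).
$$
Hence $h\sum_jb_j\le C$. Next compare $U_j$ with $U_{j-1}+\delta$, where $\delta$ corrects $U_{j-1}$ up to time $n_j$. The ridge terms differ by at most $C(d_j+h^{3/4})\le d_j^2/(4\eta_j)+Ch^{3/4}$. Therefore
$$
\frac{d_j^2}{4h}\le b_{j-1}-b_j+Ch^{1/4}(1+b_{j-1}).
$$
Sum from a grid point in $[-T-1,-T]$ at which $b_j\le C$. For the blocks in $[-T,T]$, we obtain
$$
\sum_jd_j^2\le Ch^{1/4}. \tag{21}
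$$

*Comparison.* Let
$$
V_j=\frac{U_j-U_{j-1}}{\eta_j},\qquad \chi=\max_{|\tau_j|\le T}\big|\rho_j\|U_j\|-a\big| .
$$
By (7), $-V_j$ is within $\chi$ of a subgradient of $\varphi_{n_j}$ at $U_j$. For $t$ in block $j$, test the subgradient inequality at $u_t+\delta$, where $\delta$ corrects $u_t$ up to time $n_j$. Since $\varphi_t\le\varphi_{n_j}$, (19) gives
$$
\varphi_t(U_j)-\varphi_t(u_t)\le V_j^T(u_t-U_j)+Ch^{3/4}\|V_j\|+Ch^{1/4}(1+\varphi_t(u_t))+C\chi . \tag{22}
$$
Let $E_j=\|u_{n_j}-U_j\|^2$. Expanding a square gives
$$
\|u_{n_{j-1}}-U_j\|^2-E_{j-1}\le-2\eta_jV_j^T(u_{n_{j-1}}-U_j).
$$
Add this to (17) on block $j$ with $z=U_j$. Using (22) and $\|V_j\|\le Cd_j/h\le C/h$, we get
$$
E_j-E_{j-1}\le C\big[d_j(o_j+h^{3/4})+h^{1/4}(h+m_j)+h\chi+h^2\big]+o(1).
$$
By (20), (21) and the Cauchy–Schwarz inequality, these bounds sum to at most $C(h^{1/8}+\chi)+o(1)$.

At $\tau_j=-T$, part (b) and Lemmas 5 and 6 give $E_j\le C_1/T$, with $C_1$ independent of $T$. For times inside a block, apply (17) and (22) to the partial block and use $d_j\le Ch^{1/8}$. Thus, w.h.p., for every block $j$ in $[-T,T]$ and every $t$ in it,
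$$
\|u_t-U_j\|^2\le C_1/T+C(h^{1/8}+\chi). \tag{23}
$$

By Lemmas 5 and 6 and equation (2), $\max_{|\tau_j|\le T}\big|\|U_j\|^2-\Phi_s(\tau_j)\big|$ tends to zero in probability when $K\to\infty$, then $h\to0$, and then $T'\to\infty$. The functions $\Phi_s$ are equicontinuous and uniformly bounded below on $[-T-1,T]$. So $\chi$ tends to zero in the same sense.

Since $e^{(t)}=\|u_t\|^2$, inequality (23) and the choice of $s$ give, w.h.p.,
$$
\max_{|\tau(t)|\le T}\Big|\sqrt{e^{(t)}}-\sqrt{\Phi_{s_K}(\tau(t))}\Big|\le2\sqrt{C_1/T}.
$$
Any given window is contained in $[-T,T]$ for all large $T$, and $\Phi_{s_K}\le\bar\Phi$. Letting $T\to\infty$ proves (a). ∎

## Appendix D: Proof of Proposition 3

Let $\rho=a/\sqrt{\Psi(\tau)}$. Apply Lemma 6 with $J=1$, $\tau_1=\tau$, $\eta_1=1/\rho$ and $\rho_1=0$. The ridge solution $U$ and its residual $q$ satisfy $Z_t^Tq=\rho U$, the norm $\|q\|$ is bounded in probability, and
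$$
\|U\|^2\to(\tau^2+4\rho)^{-1/2}=\Psi(\tau).
$$
In particular, $\rho\|U\|\to a$.

Choose $T\ge|\tau|$ and put $u=\sqrt\varepsilon(x^{(t)}_{\rm lasso}-x^\star)$. Since $L^{(t)}(x^{(t)}_{\rm lasso})\le L^{(t)}(\bar z)=O(\varepsilon)$, fact (F4) shows that $u$ is regular. So is $U$. By (16) and optimality of the LASSO, $\varphi_t(u)\le\varphi_t(U)+o(1)$. On the other hand,
$$
\varphi_t(u)-\varphi_t(U)=\tfrac12\|Z_t(u-U)\|^2+a\Big(\|u\|-\frac{U^Tu}{\|U\|}\Big)+o(1).
$$
Both terms on the right are nonnegative, so both tend to zero in probability. The first gives $\rho U^T(u-U)=q^TZ_t(u-U)\to0$. The second then gives $\|u\|-\|U\|\to0$. ∎

## References

[1] Y. Yang, M. Zhang, M. Pesavento, and D. P. Palomar, "An online parallel and distributed algorithm for recursive estimation of sparse signals," arXiv:1503.03773, 2015.

[2] D. Angelosante, J. A. Bazerque, and G. B. Giannakis, "Online adaptive estimation of sparse signals: Where RLS meets the $\ell_1$-norm," *IEEE Trans. Signal Process.*, vol. 58, 2010.

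[3] B. Babadi, N. Kalouptsidis, and V. Tarokh, "SPARLS: A low complexity recursive $\mathcal L_1$-regularized least squares algorithm," arXiv:0901.0734, 2009.

[4] S. Yang, Y. Yan, X. Zhu, and Q. Sun, "Online linearized LASSO," arXiv:2211.06039, 2022.

[5] S. Yang and Q. Sun, "Online generalized sparse regression: How does overparametrization help?" arXiv:2608.17466, 2026.

[6] M. Bayati and A. Montanari, "The LASSO risk for Gaussian matrices," arXiv:1008.2581, 2010.

[7] L. Miolane and A. Montanari, "The distribution of the Lasso: Uniform control over sparse balls and adaptive parameter tuning," arXiv:1811.01212, 2018.

[8] T. Hastie, A. Montanari, S. Rosset, and R. J. Tibshirani, "Surprises in high-dimensional ridgeless least squares interpolation," *Ann. Statist.*, vol. 50, 2022.

[9] Y. Li and Y. Wei, "Minimum $\ell_1$-norm interpolators: Precise asymptotics and multiple descent," arXiv:2110.09502, 2021.

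[10] A. Krogh and J. A. Hertz, "Generalization in a linear perceptron in the presence of noise," *J. Phys. A*, vol. 25, 1992.

[11] M. S. Advani, A. M. Saxe, and H. Sompolinsky, "High-dimensional dynamics of generalization error in neural networks," *Neural Networks*, vol. 132, 2020.

[12] C. Li and N. Goldenfeld, "Broken ergodicity and the violation of the fluctuation–dissipation theorem lead to generalization beyond overfitting in machine learning," arXiv:2607.04135, 2026.

[13] C. Li and N. Goldenfeld, "Universality and equivalence classes in machine learning dynamics," arXiv:2612.38108, 2026.

[14] W. H. Zurek, "Cosmological experiments in superfluid helium?" *Nature*, vol. 317, 1985.

[15] P. Groeneboom, "Brownian motion with a parabolic drift and Airy functions," *Probab. Theory Related Fields*, vol. 81, 1989.

[16] L. C. G. Rogers, "Fluid models in queueing theory and Wiener–Hopf factorization of Markov chains," *Ann. Appl. Probab.*, vol. 4, 1994.

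[17] P. C. Bellec and C.-H. Zhang, "Second-order Stein: SURE for SURE and other applications in high-dimensional inference," *Ann. Statist.*, vol. 49, 2021.

[18] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[19] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[20] T. Figiel, J. Lindenstrauss, and V. D. Milman, "The dimension of almost spherical sections of convex bodies," *Acta Math.*, vol. 139, 1977.

[21] S. J. Szarek, "Condition numbers of random matrices," *J. Complexity*, vol. 7, 1991.

[22] R. H. Nochetto, G. Savaré, and C. Verdi, "A posteriori error estimates for variable time-step discretizations of nonlinear evolution equations," *Comm. Pure Appl. Math.*, vol. 53, 2000.
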